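# Batched Best-First Beam Search: Trading Model Calls for Rounds under Monotonic Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-first beam search reproduces the output of beam search with fewer model calls. However, it makes these calls one at a time, whereas beam search evaluates a whole beam in one parallel round. We determine how far the two advantages can be combined in the worst case, for black-box models with monotonic scores. Let $k$ be the beam size, $V$ the vocabulary size, $N$ the number of calls that every exact decoder must make on a given input, and $T$ the number of rounds of beam search with early stopping. We give a decoder that uses $(1+\varepsilon)N$ calls and $O(\varepsilon^{-1}T\log k)$ rounds, and show that the factor $\log k$ is unavoidable at any constant call overhead. For large $T$, one renewal function describes the general tradeoff, up to a factor $1\pm\varepsilon$ in rounds and a factor in calls that is polylogarithmic in the overhead for fixed $\varepsilon$. In particular, suppose that $RT$ rounds are allowed, with $R$ fixed. The least overhead is $\Theta(k^{1/\lfloor R\rfloor})$ if $R>1$ is not an integer and $V\ge k^{1/\lfloor R\rfloor}$. It is $\exp\big((1+o(1))\sqrt{2\ln k\ln V/R}\big)$ if $\ln V=o(\ln k)$. Our algorithms are deterministic, and our lower bounds hold for randomized decoders on locally normalized models.

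## 1 Introduction

Decoding a neural sequence model has two costs. The number of model calls governs total computation. The number of successive batches, or *rounds*, governs how long a parallel machine must wait for the answer.

Meister, Vieira and Cotterell (2020) showed that beam search spends more calls than its output requires. When scores never increase along a hypothesis, their best-first beam search obtains the same output by visiting hypotheses in order of score. In one of their experiments with beam size $k=500$, it makes 1168 calls on average, against 9770 for beam search. But each of the 1168 calls is chosen after the previous one returns, while beam search issues up to 500 calls at once. In the worst case, each algorithm loses a factor of order $k$ to the other in one of the two costs.

This paper asks what is achievable between these extremes. We measure calls against $N$, the number made by best-first beam search, which we show is the minimum on every instance. We measure rounds against $T$, the number used by beam search with early stopping. The two worst-case ratios are the *overhead* and the *latency* of a decoder. For black-box models with monotonic scores and vocabulary size $V$, and for sufficiently large $T$, we obtain the following optima.

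| Requirement | Condition | Optimum |
|---|---|---|
| Fixed overhead greater than 1 | any $V\ge2$ | latency $\Theta(\log k)$ |
| Fixed non-integer latency $R>1$ | $V\ge k^{1/\lfloor R\rfloor}$ | overhead $\Theta(k^{1/\lfloor R\rfloor})$ |
| Fixed latency $R>0$ | $\ln V=o(\ln k)$ | overhead $\exp\big((1+o(1))\sqrt{2\ln k\ln V/R}\big)$ |
| Minimize the larger ratio | $V\ge\ln k$ | $(1+o(1))\ln k/\ln\ln k$ |

The first row reduces the latency of best-first beam search exponentially, at the price of an arbitrarily small fraction of extra calls. The second shows that when $V\ge k$, no decoder with a fixed latency below 2 improves on the overhead of ordinary beam search by more than a constant factor. Just above latency 2, the overhead falls to order $\sqrt k$. The third row shows that a small vocabulary removes this barrier, because a decoder can afford to guess future tokens.

These results come from one batched algorithm (§3), its analysis (§4), and a lower bound (§5). Theorems 4.8 and 5.2 are the main results: they bound the tradeoff from both sides by the same explicit function. The algorithm has two difficulties to overcome. It knows neither $N$ nor $T$, and a hypothesis evaluated early may turn out not to be on the beam, after its descendants have displaced genuine ones.

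## 2 Sequence Transduction in Rounds

**Notation.** We fix the input sequence and omit it. The vocabulary $\mathcal V$ has $V\ge2$ tokens, not counting EOS, and $n\ge1$ is the length limit. A *hypothesis* is a string in $\mathcal V^*\,\mathrm{EOS}^*$ of length at most $n$. Hypotheses form a tree rooted at the empty string. A hypothesis is *finished* if it ends in EOS, and *open* if it is unfinished and shorter than $n$.

**Scoring.** A *call* on an open hypothesis $u$ returns an increment in $[-\infty,0]$ for each token of $\mathcal V\cup\{\mathrm{EOS}\}$. At least one increment is finite. The score of a hypothesis is the sum of its increments, where padding a finished hypothesis with EOS adds zero. Scores are therefore monotonic. An *instance* specifies the answers to all calls. It is *locally normalized* if each answer is a vector of log-probabilities.

We say that $u$ *precedes* $v$, written $u\prec v$, if $u$ has the higher score. Ties are broken lexicographically, with a prefix before its extensions. Thus every hypothesis precedes its descendants.

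**Beam search.** Let $k\in\{2,3,\dots,\infty\}$. Put $k_t=k$ for $t<n$ and $k_n=1$. The beam $B_0$ consists of the root. The beam $B_t$ consists of the first $k_t$ children of members of $B_{t-1}$, or all of them if there are fewer. The sole member $\mathbf y^\star$ of $B_n$ is the *$k$-optimal hypothesis*. We write $B=\bigcup_tB_t$.

**Decoders.** A decoder knows $V$, $k$ and $n$. In each round, it chooses a nonempty set of open hypotheses and then receives all of their answers. Each hypothesis counts as one call. The decoder may *guess*, that is, call a hypothesis whose prefixes have not all been answered. Other computation is free. A decoder is *exact* if it always returns $\mathbf y^\star$.

**Definition 2.1** (*Needed hypotheses*). A set $X$ *blocks* $u$ if, for some $s\ge|u|$, at least $k_s$ members of $X$ of length $s$ precede $u$. The *core* $C$ consists of the members of $B$ that $B$ does not block. The open members of $C$ are *needed*. We list them as $v_1\prec\dots\prec v_N$ and put
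$$T=1+\max_i|v_i|,\qquad \omega=\max\{2,N/T\}.$$

The *effective width* $\omega$ is at most $k$. Lemma 4.1 and Theorem 5.1 confirm that $T$ and $N$ have the meanings given in §1.

## 3 Batched Best-First Beam Search

Our algorithm keeps a cache $Q$ of the hypotheses called so far. A hypothesis is *visible* if all of its open proper prefixes lie in $Q$, so that its score is known.

To choose a batch, we *replay* best-first beam search on the cache. We scan the visible hypotheses in the order $\prec$ and *admit* $u$ if both of the following hold:

- $u$ is the root, or its parent was admitted;
- the hypotheses admitted so far do not block $u$.

Let $C_Q$ be the admitted set. Let $L$ list its open members outside $Q$, in the order $\prec$. These are the cache misses of the replay.

> **Algorithm 1.** Start with $Q=\emptyset$. For $r=1,2,\dots$:
>
> 1. Compute $C_Q$ and $L$. If $L$ is empty, return the admitted hypothesis of length $n$.
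> 2. Let $T_r$ be one more than the greatest length admitted up to and including the first member of $L$. Choose a budget $b_r\ge1$.
> 3. For $j=0,\dots,d-1$, select every open hypothesis obtained by appending $j$ tokens to one of the first $\lfloor b_r/V^j\rfloor$ members of $L$.
> 4. If the sweep is on, let $B_t$ be the first beam with an open member outside $Q$. For every $j<d$ with $kV^j\le b_r$, also select every open hypothesis obtained by appending $j$ tokens to a member of $B_t$.
> 5. In round $r$, call all selected hypotheses outside $Q$, and add them to $Q$.

### 3.1 Choice Points of Algorithm 1

The algorithm has three choice points: the lookahead $d$, the sweep, and the budget. We analyze the following settings.

| Setting | Lookahead | Sweep | Budget $b_r$ |
|---|---|---|---|
| Fixed batch | 1 | off | an integer $b\ge1$ |
| Doubling | 1 | off | $2^{\lfloor(r-1)/(\mu T_r)\rfloor}$, for an integer $\mu\ge2$ |
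| Renewal | $\lceil\log_VW\rceil$ | on | see (3) |

The first two settings never guess. Apart from tie-breaking across lengths, the case $b=1$ is the algorithm of Meister et al., including their rule of discarding shorter hypotheses once a length has been filled.

### 3.2 The Renewal Schedule

Fix a real number $W\ge2$, the target overhead, and set
$$d=\lceil\log_VW\rceil,\qquad \alpha_j=W/V^j>1\quad(0\le j<d).$$
Draw factors independently and uniformly from $\alpha_0,\dots,\alpha_{d-1}$. Let $K(y)$ be the least number of draws whose product is at least $y$, so $K(y)=0$ for $0<y\le1$. Our tradeoff function is
$$\rho(y)=\frac{\mathbb E\,K(y)}{d}.$$
If $W\le V$, then $d=1$ and $\rho(y)=\lceil\log_Wy\rceil$ for $y>1$.

**Lemma 3.1.** *The function $\rho$ is nondecreasing, left-continuous and unbounded. For $y>1$, we have $\rho(y)\ge1/d$ and*
$$\sum_{j<d}\big(\rho(y)-\rho(y/\alpha_j)\big)=1. \tag{1}$$
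*For all $y>0$, we have $\rho(Wy)\le\rho(y)+1$. Finally, with $M=\sum_{j<d}\ln\alpha_j$ and $y>1$,*
$$\frac{\ln y}{M}\le\rho(y)\le\frac{\ln(Wy)}{M},\qquad 0\le M-\frac{\ln^2W}{2\ln V}\le\ln W. \tag{2}$$

*Proof.* For every sequence of draws, $K$ is nondecreasing and left-continuous. It is uniformly bounded on bounded intervals and tends to infinity. Conditioning on the first draw gives (1). Each term of (1) is nonnegative and hence at most 1, which gives the bound on $\rho(Wy)$.

By Wald's identity, $\rho(y)M$ is the expected logarithm of the final product, and that product lies in $[y,Wy)$. The estimate for $M$ follows by comparing the sum with $\int_0^{\log_VW}(\ln W-s\ln V)\,ds$. ∎

The intuition for (1) is as follows. Measure time in units of $T$ rounds, and read $\rho(y)$ as the time needed to finish $y$ paths of length $T$. Once $y/\alpha_j$ paths are known to be needed, overhead $W$ pays for guessing $j$ tokens ahead on $y$ paths. From then on, each of these paths gains one more token per round. Equation (1) says that the gains add up to the length of a path.

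Define $\psi(\theta)=\max\{y:\rho(y)\le\theta\}$ for $\theta\ge0$, and $\psi(\theta)=1$ for $\theta<0$. Given $\varepsilon\in(0,1]$, put
$$\eta=\varepsilon/6,\qquad\lambda=1+2\eta,\qquad\gamma=\eta/d,\qquad A=6d/\eta.$$
Let $D_r$ be the least value that is at least $T_r$ in the grid $\{(d/\eta)(1+\eta)^i:i=0,1,\dots\}$. The renewal schedule is
$$\theta_r=\frac{r}{\lambda D_r}-\gamma,\qquad y_r=\psi(\theta_r),\qquad b_r=AWy_r. \tag{3}$$
The budget grows with time and shrinks when the search is found to be deeper than previously known. By Lemma 3.1,
$$\psi(\theta+1)\ge W\psi(\theta)\ge2\psi(\theta)\qquad(\theta\ge0). \tag{4}$$

### 3.3 Implementation Details

A replay uses a priority queue and one counter per length, and makes no calls. The beam $B_t$ in step 4 is computable from the cache, because all open members of earlier beams have been called. The cache together with a batch is always closed under prefixes, so no uncounted prefix has to be evaluated.

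## 4 Algorithm Analysis

### 4.1 Correctness

Part (a) of the first lemma is essentially the correctness theorem of Meister et al. We prove it under our conventions.

**Lemma 4.1.**

*(a) A hypothesis $u$ lies in $C$ if and only if $C$ does not block $u$ and $u$ is the root or a child of a member of $C$.*

*(b) The core contains $\mathbf y^\star$. Its members that are not open are prefixes of $\mathbf y^\star$ and come after all needed hypotheses.*

*(c) Beam search uses exactly $T$ rounds if it stops when the first member of its beam is no longer open.*

*Proof.* (a) We first show that $B$ and $C$ block the same hypotheses. Suppose that $B$ blocks $u$, and let $s$ be the greatest length witnessing this. All $k_s$ members of $B_s$ precede $u$. None is blocked at length $s$. None is blocked at a greater length, since $u$ would then be blocked there too. Hence $B_s\subseteq C$, and $C$ blocks $u$. The converse holds because $C\subseteq B$.

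Now let $u$ be unblocked, with parent $w$. If $w\in C$, then $u\in B$, since otherwise $B_{|u|}$ would block $u$. Thus $u\in C$. Conversely, if $u\in C$, then $w\in B$. So $w$ is not blocked at its own length, and it is not blocked at a greater length because $w\prec u$. Thus $w\in C$.

(b) The hypothesis $\mathbf y^\star$ is unblocked, and it blocks everything after it. Suppose that $z\in C$ is finished and shorter than $n$. Its only child is its immediate successor under $\prec$, so the child is also unblocked and lies in $C$. Starting from the first member of $C$ that is not open, we therefore reach $\mathbf y^\star$ through consecutive paddings.

(c) The first member of $B_t$ precedes all members of later beams, so it lies in $C$. If it is open, it is needed. Otherwise, by (b), no hypothesis of length $t$ is needed. By (a), the needed hypotheses are closed under prefixes, so their lengths are exactly $0,\dots,T-1$. ∎

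A replay can admit hypotheses that are not in the core. The next lemma identifies an initial segment on which this cannot happen.

**Lemma 4.2.** *Let $P=\{v_1,\dots,v_i\}\not\subseteq Q$, and let $\ell$ be the least length in $P\setminus Q$. Call a length* full *if $P$ has $k$ members of that length. Suppose that $v\in P$ and no length strictly between $\ell$ and $|v|$ is full. Then every $u\preceq v$ lies in $C_Q$ if and only if it is visible and lies in $C$.*

*Proof.* We use induction along $\prec$. Assume that the members of $C_Q$ preceding $u$ are exactly the visible members of $C$ preceding $u$. By Lemma 4.1(b), all members of $C$ preceding $u$ belong to $P$.

Every member of $P$ of length at most $\ell$ is visible, because its proper prefixes are members of $P$ shorter than $\ell$. So at each length $s\le\ell$, the sets $C$ and $C_Q$ have the same members preceding $u$.

At each length $s>\ell$, fewer than $k_s$ members of $C$ precede $u$. For $s<|v|$, this holds because $s$ is not full. For $s\ge|v|$, it holds because $v$ is unblocked. The same bound follows for $C_Q$.

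Hence $C$ blocks $u$ if and only if $C_Q$ does. The parent of a visible hypothesis is visible, so comparing the admission rule with Lemma 4.1(a) completes the induction. ∎

**Theorem 4.3.** *Algorithm 1 is exact under every setting. At the start of round $r$, the first member of $L$ is the first uncalled needed hypothesis $v_{i_r}$, and $T_r=1+\max_{i\le i_r}|v_i|$. Consequently, $i_r$ is strictly increasing, $T_r$ is nondecreasing and at most $T$, and there are at most $N$ rounds.*

*Proof.* Suppose that $v_i$ is the first uncalled needed hypothesis. Then $v_1,\dots,v_i$ are visible. By Lemma 4.2 with $v=v_i$, the replay begins by admitting exactly these hypotheses. So $L$ begins with $v_i$, and the round calls it.

If all needed hypotheses have been called, then all of $C$ is visible. Lemma 4.1(a) and induction along $\prec$ give $C_Q=C$. Thus $L$ is empty and the algorithm returns $\mathbf y^\star$. ∎

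### 4.2 Runtime without Guessing

In this subsection, $d=1$, the sweep is off, and budgets are integers. We call round $r$ *saturated* if it calls $b_r$ needed hypotheses. The following counting argument is familiar from parallel branch-and-bound (Karp and Zhang, 1993). Lemma 4.2 makes it valid under beam pruning.

**Lemma 4.4.** *At most $T_r$ of the rounds $1,\dots,r$ are unsaturated.*

*Proof.* Let $P=\{v_1,\dots,v_{i_r}\}$. At the start of any of these rounds, $P\not\subseteq Q$. Let $\ell$ be the least length in $P\setminus Q$, and let $v$ be the last member of $P\setminus Q$ of that length.

By Lemma 4.2, all members of $P\setminus Q$ of length $\ell$ are on $L$, and every member of $L$ up to $v$ is needed. If the batch stops before $v$, the round is saturated. Otherwise, the round calls all remaining members of $P$ of length $\ell$. This happens at most once for each $\ell<T_r$. ∎

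**Theorem 4.5.** *The following bounds hold on every instance.*

*(a) The fixed-batch setting uses at most $N+(b-1)T$ calls and $N/b+T$ rounds.*

*(b) The doubling setting uses at most $\big(1+\frac2{\mu-1}\big)N$ calls and $\big(\mu\lceil\log_2(N/T)\rceil+2\big)T$ rounds.*

*Proof.* Every round calls a needed hypothesis, so an unsaturated round makes at most $b_r-1$ unneeded calls. Part (a) follows from Lemma 4.4, since at most $N/b$ rounds are saturated.

For (b), let $U_j$ and $S_j$ count the unsaturated and saturated rounds with budget at least $2^j$. Fix $j\ge1$ with $U_j>0$, and let $r$ be the last round with budget at least $2^j$. Then $r-1\ge j\mu T_r$. Every round $r'\in[r-\mu T_r,r]$ satisfies $r'-1\ge(j-1)\mu T_{r'}$, so it has budget at least $2^{j-1}$. Lemma 4.4 now gives $U_j\le T_r$ and $S_{j-1}\ge(\mu-1)T_r$.

The number of unneeded calls is therefore at most
$$\sum_{j\ge1}2^{j-1}U_j\le\frac1{\mu-1}\sum_{j\ge0}2^jS_j\le\frac{2}{\mu-1}\sum_{r\text{ saturated}}b_r\le\frac{2N}{\mu-1}.$$
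After $\mu T\lceil\log_2(N/T)\rceil$ rounds, every budget is at least $N/T$. At most $T$ saturated and $T$ unsaturated rounds can follow. ∎

Taking $\mu=1+\lceil2/\varepsilon\rceil$ gives at most $(1+\varepsilon)N$ calls in $O(\varepsilon^{-1}T\log\omega)$ rounds.

### 4.3 Runtime of the Renewal Schedule

Guessing can complete several lengths in one round, but Lemma 4.2 does not reach past a full length. We pay for these interruptions with weights. Give each needed hypothesis weight 1, and add $k$ to its weight if it is the $k$-th needed hypothesis of its length. The total weight is at most $2N$.

**Lemma 4.6.** *Let $r_0\le r$ be executed rounds of the renewal setting, and let $y\ge1$ and $D\ge T_r$. Suppose that $P'=\{v_{i_{r_0}},\dots,v_{i_r}\}$ has weight at most $2yD$. Put $s_{r'}=\#\{j<d:b_{r'}\ge AyV^j\}$. Then*
$$\sum_{r_0\le r'<r}s_{r'}<(1+\eta)D.$$

*Proof.* Let $P=\{v_1,\dots,v_{i_r}\}$. At the start of each round from $r_0$ to $r$, the set $P\setminus Q$ is a nonempty subset of $P'$. Its least length $\ell$ never decreases and stays below $D$.

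*Case 1: $Ay\ge k$.* In round $r'$, the sweep acts for all $j<s_{r'}$. It calls all remaining open members of $B_t,\dots,B_{t+s_{r'}-1}$, so $t$ increases by at least $s_{r'}$. Since $t\le\ell<D$ at the start of round $r$, the sum is less than $D$.

*Case 2: $Ay<k$.* Consider a round $r'\in[r_0,r)$ with $s=s_{r'}\ge1$. Let $h$ be the least full length strictly between $\ell$ and $\ell+s-1$. If there is none, let $h=\ell+s-1$. Let $F$ be the set of visible members of $P\setminus Q$ of length at most $h$. It is nonempty. Let $v$ be its last member. By Lemma 4.2, all of $F$ is on $L$, and every member of $L$ up to $v$ lies in $P\setminus Q$.

Suppose that $v$ is not among the first $\lfloor Ay\rfloor$ members of $L$. Then the round calls at least $\lfloor Ay\rfloor\ge Ay/2$ new members of $P'$. Since $|P'|\le2yD$, there are at most $4D/A$ such rounds.

Otherwise, step 3 selects every open extension of a member of $F$ by fewer than $s$ tokens. These extensions include every member of $P\setminus Q$ of length at most $h$, because its shortest uncalled prefix lies in $F$. So $\ell$ increases past $h$.

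If $h=\ell+s-1$, the increase is at least $s$. If not, $h$ is a full length greater than $\ell$. The $k$-th needed hypothesis of length $h$ comes after the uncalled members of $P$ of length $\ell$, since they would otherwise be blocked. It therefore lies in $P'$, and its weight exceeds $k$. Each length is passed only once, so there are at most $2yD/k<2D/A$ rounds of this kind.

The two kinds of exceptional rounds contribute at most $d\cdot6D/A=\eta D$ to the sum. The other rounds contribute at most the total increase of $\ell$, which is less than $D$. ∎

The next lemma says that the algorithm runs for long only if it is finding needed work. We use it to bound both rounds and calls.

**Lemma 4.7.** *Let $r$ be an executed round of the renewal setting. Suppose that $D\ge D_r$, $y>1$ and $r\ge\lambda D(\gamma+\rho(y))$. Put*
$$r_0=\big\lceil\lambda D(\gamma+\rho(y/W))\big\rceil.$$
*Then $\{v_{i_{r_0}},\dots,v_{i_r}\}$ has weight greater than $2yD$.*

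*Proof.* We have $1\le r_0\le r$. For each $j<d$, consider the integers $r'$ with
$$\lambda D\big(\gamma+\rho(y/\alpha_j)\big)\le r'<\lambda D\big(\gamma+\rho(y)\big).$$
They lie in $[r_0,r)$, and there are at least $\lambda D(\rho(y)-\rho(y/\alpha_j))-1$ of them. For each one, $D_{r'}\le D$ gives $\theta_{r'}\ge\rho(y/\alpha_j)$. Hence $y_{r'}\ge y/\alpha_j$ and $b_{r'}\ge AyV^j$.

Summing over $j$, and using (1) and $D\ge d/\eta$, we get
$$\sum_{r_0\le r'<r}s_{r'}\ge\lambda D-d\ge(1+\eta)D.$$
By Lemma 4.6, the weight exceeds $2yD$. ∎

**Theorem 4.8.** *Let $V\ge2$, $2\le k\le\infty$, $W\ge2$ and $\varepsilon\in(0,1]$. On every instance with monotonic scores, the renewal setting returns $\mathbf y^\star$ using at most*
$$(1+\varepsilon)\,\rho(\omega)\,\max\{T,\,6d/\varepsilon\}\quad\text{rounds}$$
*and*
$$O\!\left(\frac{d^2}{\varepsilon^2}\log\frac{2d}{\varepsilon}\right)WN\quad\text{calls},$$
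*where $d=\lceil\log_VW\rceil$ and the implied constant is absolute.*

*Proof.* Exactness is Theorem 4.3.

*Rounds.* Let $D$ be the least grid value that is at least $T$. The total weight is at most $2N\le2\omega D$. By Lemma 4.7 with $y=\omega$, every executed round satisfies $r<\lambda D(\gamma+\rho(\omega))$. The bound follows from
$$D\le(1+\eta)\max\{T,d/\eta\},\qquad\gamma\le\eta\rho(\omega),\qquad\lambda(1+\eta)^2\le e^{2\varepsilon/3}\le1+\varepsilon.$$

*Calls.* Round $r$ makes at most $2db_r=2dAWy_r$ calls, so it suffices to bound $\sum_ry_r$. By Theorem 4.3, the rounds with $y_r=1$ contribute at most $N$.

Define the *date* of $v_i$ to be the last executed round $r$ with $i_r\le i$. For $p\ge0$, let $\Delta_p$ be the total weight with dates in $[\gamma2^p/3,\,2^{p+1})$. Each date lies in at most $\log_2(12/\gamma)$ of these intervals, so
$$\sum_p\Delta_p\le2N\log_2(12/\gamma). \tag{5}$$

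Let $J_p$ be the set of executed rounds $r\in[2^p,2^{p+1})$ with $y_r>1$. For $r\in J_p$, the definition of $\psi$ and Lemma 3.1 give
$$0\le\rho(y_r)\le\theta_r<\rho(Wy_r)\le\rho(y_r/W)+2.$$
Thus Lemma 4.7 applies with $D=D_r$ and $y=y_r$, and its round $r_0$ satisfies $r<r_0+2\lambda D_r\le3r_0/\gamma$. The hypotheses counted in that lemma have dates in $[r_0,r]$. Hence
$$D_ry_r\le\Delta_p\qquad(r\in J_p). \tag{6}$$

First consider the rounds of $J_p$ that share one grid value $D$. By (4), going back $\lceil\lambda D\rceil\le2D$ rounds within this set at least halves $y_r$. By (6), these rounds contribute at most $2\cdot2D\cdot\Delta_p/D=4\Delta_p$.

Now let $r_1$ be the first round of a nonempty $J_p$, and put $D'=D_{r_1}$. There are at most $2/\eta$ grid values in $[D',4D')$, and together they contribute at most $8\Delta_p/\eta$.

For the remaining rounds, put $\zeta=r_1/(\lambda D')$. If $r\in J_p$ and $D_r\ge4D'$, then $r<2r_1$ gives $0\le\theta_r\le\theta_{r_1}-\zeta/2$. By (4),
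$$y_r\le2^{-\lfloor\zeta/2\rfloor}y_{r_1}\le2y_{r_1}/\zeta.$$
There are at most $r_1=\zeta\lambda D'$ such rounds, so they contribute at most $2\lambda D'y_{r_1}\le3\Delta_p$.

Combining these bounds with (5) yields
$$\sum_ry_r\le N+(8/\eta+3)\cdot2N\log_2(12d/\eta).$$
Multiplying by $2dAW=12d^2W/\eta$ finishes the proof. ∎

## 5 Lower Bounds

In this section, a decoder may randomize and guess freely. It has *error $\delta$* if it returns $\mathbf y^\star$ with probability at least $1-\delta$ on every locally normalized instance. We may assume that it never repeats a call.

### 5.1 Calls

We first confirm that $N$ is the right benchmark. The proof adapts the argument of Dechter and Pearl (1985) for A\*.

**Theorem 5.1.** *On every locally normalized instance, a decoder with error $\delta$ calls each needed hypothesis with probability at least $1-2\delta$. The same holds on all monotonic instances if the error guarantee covers them.*

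*Proof.* Let $v$ be needed. The output of beam search always has finite score, and $v\prec\mathbf y^\star$, so $v$ has finite score. We change the output by changing only the answer at $v$.

If $v\circ\mathrm{EOS}$ is a prefix of $\mathbf y^\star$, make the answer uniform on $\mathcal V$. The old output now has score $-\infty$, so it is no longer the output.

Otherwise, give EOS probability 1. In both instances, the descendants of $v$ come after $v$, so the order up to $v$ is unchanged. By Lemma 4.1(a), $v$ remains in the core. Its immediate successor is now $v\circ\mathrm{EOS}$, which is therefore also in the core. By Lemma 4.1(b), it is a prefix of the new output.

Run the decoder on both instances with the same random bits. If it does not call $v$, it gives the same answer on both, and so errs on at least one. This has probability at most $2\delta$. ∎

By Theorem 4.5(a) with $b=1$, best-first beam search thus makes the fewest possible calls on every instance. Moreover, an exact decoder that does not guess and has batch size at most $b$ needs at least $\max\{N/b,T\}$ rounds. The fixed-batch setting is within a factor of 2 of this on every instance.

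### 5.2 Rounds

**Theorem 5.2.** *Let $V\ge2$, $W\ge2$ and $\varepsilon\in(0,1]$, and let $m$ be an integer with $2\le m\le k$. The following holds for all sufficiently large $n$. Suppose that a decoder with error $\delta$ makes at most*
$$\frac{\varepsilon^2}{128\,d}\,WN$$
*calls in expectation on every locally normalized instance. Then there is such an instance, with $T=n$ and $\omega\le m$, on which its expected number of rounds is at least*
$$(1-2\delta-\varepsilon)\,\rho(m)\,T.$$

*Proof.* We may assume that $1-2\delta-\varepsilon>0$. In this proof, put
$$\eta=\frac\varepsilon4,\qquad W_0=\frac{\varepsilon^2W}{128d},\qquad\beta=\frac{\eta W}{d+1},$$
so that $4W_0/\beta\le\eta$. Let $h=\lceil\log_Vm\rceil$ and $j^*=\lceil\log_V(Wmn/\eta)\rceil$. We require
$$n\ge2V^{h-1},\qquad\eta n\ge h+1+j^*. \tag{7}$$

*Step 1: the instances.* Choose distinct strings $z_1,\dots,z_m\in\mathcal V^h$ and probabilities $p_1>\dots>p_m>p_1/2$ that sum to 1. Define a random instance $I_0$ as follows.

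- At lengths below $h$, fix distributions under which $z_i$ has probability $p_i$.
- For each open $u$ with $h\le|u|<n-2$, draw $f(u)\in\mathcal V$ independently and uniformly. The answer at $u$ gives $f(u)$ probability 1.
- At length $n-2$, every answer is uniform on $\mathcal V$.
- At length $n-1$, every answer gives EOS probability 1.

*Lane $i$* is the path that starts at $z_i$ and follows $f$ to a hypothesis $e_i$ of length $n-2$. Since $m\le k$, all lanes stay on the beam.

The output on $I_0$ is $e_1\circ a\circ\mathrm{EOS}$, where $a$ is the first token of $\mathcal V$. Needed hypotheses precede the output, so each length has at most $m$ of them. Thus $I_0$ has $T=n$ and $\omega\le m$.

Obtain $I_i$ from $I_0$ by giving EOS probability 1 at $e_i$. Since $p_i>p_1/V$, the output becomes $e_i\circ\mathrm{EOS}\circ\mathrm{EOS}$. Every needed hypothesis now has probability at least $p_i$, so it is shorter than $h$ or lies on one of the lanes $1,\dots,i$. Hence
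$$N(I_i)\le2V^{h-1}+in\le2in.$$

From now on, we run the decoder on $I_0$. Probabilities are over $f$ and the decoder's random bits. For $1<y\le m$, let $S(y)$ be the greatest number of initial rounds that together make at most $\beta yn$ calls. Set $S(y)=0$ for $y\le1$. The function $S$ is nondecreasing.

*Step 2: guesses rarely succeed.* A *hit* is a call to a hypothesis on a lane. A call is *$j$-blind* if at least $j$ of its proper prefixes of length at least $h$ were not called in earlier rounds. Let $H_j(y)$ count the $j$-blind hits in the first $S(y)$ rounds.

Condition on the random bits and on all answers before some round. This determines the batch, which of its calls are $j$-blind, and whether the round is among the first $S(y)$. The uncalled values of $f$ remain independent and uniform. A $j$-blind call is a hit only if at least $j$ of these values equal specified tokens. Therefore
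$$\mathbb E\,H_j(y)\le V^{-j}\beta yn. \tag{8}$$

*Step 3: the first lanes must be completed early.* Fix $y\in(1,m]$, and put $q=\lceil y\rceil\le2y$. For $i\le q$, let $Z_i$ be the number of calls made through the round in which $e_i$ is called, with $Z_i=\infty$ if it is never called.

The runs on $I_0$ and $I_i$ make the same calls through that round. If $Z_i=\infty$, they return the same answer, so $\Pr[Z_i=\infty]\le2\delta$. The guarantee on $I_i$ gives
$$\mathbb E\big[Z_i\,\mathbf 1\{Z_i<\infty\}\big]\le2W_0in\le4W_0yn.$$
By Markov's inequality, $e_i$ is called within the first $S(y)$ rounds with probability at least $1-2\delta-\eta$.

By (8), a $j^*$-blind hit occurs in these rounds with probability at most $\eta$. If $e_i$ is called and that call is not $j^*$-blind, then at least $n-1-h-j^*\ge(1-\eta)n$ hypotheses of lane $i$ have been called.

Let $G$ count the hits on lanes $1,\dots,q$ in the first $S(y)$ rounds. We have shown that
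$$\mathbb E\,G\ge(1-2\delta-2\eta)(1-\eta)qn\ge(1-2\delta-3\eta)qn. \tag{9}$$

*Step 4: completing them takes many rounds.* Suppose that one round makes $g$ hits on one lane. For every $j$, all but the $j$ shortest of these hits are $j$-blind. Also,
$$g=\sum_{j<d}\mathbf 1\{g>j\}+\max\{g-d,0\}.$$
Sum this identity over lanes $1,\dots,q$ and the first $S(y)$ rounds. In the $j$-th term, the first $S(y/\alpha_j)$ rounds contribute at most $H_j(y/\alpha_j)$, and each later round contributes at most $q$. The last term contributes at most $H_d(y)$. Thus
$$G\le q\sum_{j<d}\big(S(y)-S(y/\alpha_j)\big)+\sum_{j<d}H_j(y/\alpha_j)+H_d(y).$$
We have $V^j\alpha_j=W$ and $V^d\ge W$. By (8), each of the $d+1$ counts $H$ therefore has expectation at most $\beta yn/W$. Their total expectation is at most $\eta qn$. Combining this with (9) gives
$$\sum_{j<d}\big(\mathbb E\,S(y)-\mathbb E\,S(y/\alpha_j)\big)\ge(1-2\delta-\varepsilon)n.$$

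This is the recurrence (1), scaled and with an inequality. Induction on $\lceil\log_{\alpha_{d-1}}y\rceil$ yields $\mathbb E\,S(y)\ge(1-2\delta-\varepsilon)\rho(y)n$. The decoder uses at least $S(m)$ rounds, so some choice of $f$ gives the required instance. ∎

For large vocabularies, the hard instances need not be long. If $V\ge\max\{m,W\}$, then (7) holds for some $n=O(\varepsilon^{-1}\log(2/\varepsilon))$, independently of the beam size.

## 6 Consequences

Fix $V$ and a finite $k$, and consider exact decoders, possibly randomized, defined for all $n$. A decoder has *overhead* $W_0$ if it makes at most $W_0N$ calls in expectation on every instance. It has *latency* $R$ if it uses at most $RT$ rounds in expectation whenever $T$ exceeds a threshold that does not depend on $n$ or the instance. Let $W^*(R)$ be the infimum of the overheads achievable with latency $R$.

Each corollary holds whether the instances are all monotonic models or only the locally normalized ones. All upper bounds are attained deterministically.

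**Corollary 6.1.** *For every fixed overhead $W_0>1$, the optimal latency is $\Theta(\log k)$, with constants that depend only on $W_0$.*

*Proof.* The upper bound is Theorem 4.5(b). For the lower bound, choose a constant $W$ with $W\ge512W_0\lceil\log_2W\rceil$. Apply Theorem 5.2 with $\varepsilon=1/2$, $\delta=0$ and $m=k$. By (2), $\rho(k)\ge\ln k/(d\ln W)$, and $d\le\lceil\log_2W\rceil$. ∎

**Corollary 6.2.** *Let $R>1$ be a fixed non-integer, and suppose that $V\ge k^{1/\lfloor R\rfloor}$. Then $W^*(R)=\Theta(k^{1/\lfloor R\rfloor})$, with constants that depend only on $R$.*

*Proof.* For the upper bound, take $W=\max\{2,k^{1/\lfloor R\rfloor}\}$. Then $d=1$ and $\rho(\omega)\le\lfloor R\rfloor$. Apply Theorem 4.8 with $\varepsilon=R/\lfloor R\rfloor-1$.

For the lower bound, take $W=k^{1/\lfloor R\rfloor}/2$. If $W<2$, Theorem 5.1 suffices. Otherwise, $d=1$ and $\rho(k)\ge\lfloor R\rfloor+1$. Apply Theorem 5.2 with $m=k$ and with $\varepsilon$ small enough that $(1-\varepsilon)(\lfloor R\rfloor+1)>R$. ∎

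**Corollary 6.3.** *Fix $R>0$. If $k\to\infty$ and $\ln V=o(\ln k)$, then*
$$\ln W^*(R)=(1+o(1))\sqrt{\frac{2\ln k\,\ln V}{R}}.$$

*Proof.* Fix $\kappa>0$ and put $\ln W=\kappa\sqrt{\ln k\ln V}$. Then $\ln W=o(\ln k)$, so (2) gives $\rho(k)\to2/\kappa^2$. Since $d\le\lceil\log_2W\rceil$, the overheads in Theorems 4.8 and 5.2 are both $W^{1+o(1)}$ for fixed $\varepsilon$.

If $\kappa>\sqrt{2/R}$, Theorem 4.8 with small $\varepsilon$ attains latency $R$ for large $k$. If $\kappa<\sqrt{2/R}$, Theorem 5.2 with small $\varepsilon$ excludes it. Let $\kappa$ tend to $\sqrt{2/R}$ from each side. ∎

**Corollary 6.4.** *If $k\to\infty$ and $V\ge\ln k$, the infimum of the larger of overhead and latency is $(1+o(1))\ln k/\ln\ln k$.*

*Proof.* Use Theorem 4.8 with $W=\ln k/(\ln\ln k)^2$, and Theorem 5.2 with $W=\ln k$ and $m=k$. In both cases, $d=1$ and $\rho(k)\sim\ln k/\ln\ln k$. For fixed $\varepsilon$, the first overhead is of smaller order than this quantity and the second is of larger order. Let $\varepsilon$ tend to zero. ∎

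**Unpruned search.** Theorems 4.5, 4.8 and 5.2 allow $k=\infty$. They therefore also describe the tradeoff for exact best-first search on trees, in terms of the effective width $\omega$. In that setting, no exact decoder has both bounded overhead and bounded latency.

## 7 Related Work

The closest work is that of Meister et al. (2020). The goal of reproducing the $k$-optimal hypothesis in best-first order and the pruning rule behind Definition 2.1 are theirs. They prove that their algorithm makes no more calls than beam search, but give no lower bound and do not consider rounds. Our benchmark $T$ corresponds to the stopping rule of Huang et al. (2017), applied with finished hypotheses kept on the beam.

Xu et al. (2022) find unbatched best-first decoding an order of magnitude slower than beam search at the same call budget, and propose popping several hypotheses at once. Their algorithm does not aim to reproduce beam search. Yang et al. (2020) improve utilization by batching across inputs. Evaluating guessed continuations in parallel underlies speculative decoding (Stern et al., 2018; Leviathan et al., 2023), and SpecExec (Svirschevski et al., 2024) runs a sequential decoder on a cache of speculative evaluations. Those methods obtain guesses from an auxiliary predictor, which our model does not provide.

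In combinatorial search, Karp and Zhang (1993) obtain time $O(N/b+T)$ for branch-and-bound on $b$ processors. Theorem 4.5(a) is the analogue for beam search. Pietracaprina et al. (2013) study space-efficient parallel versions with increasing guesses for the size of the search. Kuroiwa and Fukunaga (2020) and Shimoda and Fukunaga (2025) compare the expansions of parallel and sequential best-first search. These analyses take the number of processors as given. Here the decoder chooses it online and must be competitive in both costs at once.

Geometrically increasing budgets are standard in online algorithms (Chrobak and Kenyon-Mathieu, 2006), and Fukunaga et al. (2012) use them to allocate machines to parallel search. Our hard instances combine this kind of uncertainty about scale with pointer chasing, a classical source of round lower bounds (Nisan and Wigderson, 1993). Tradeoffs between rounds and queries are also known for comparison problems (Valiant, 1975) and local search (Brânzei et al., 2026). We know of no earlier characterization of this tradeoff for beam search or best-first search, measured against the minimum number of calls on each instance.

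## 8 Conclusion

For black-box models with monotonic scores, the function $\rho$ governs the worst-case tradeoff between calls and rounds in reproducing beam search. For large $T$, our upper and lower bounds agree up to a factor $1\pm\varepsilon$ in rounds and a factor polynomial in $\lceil\log_VW\rceil/\varepsilon$ in calls. A simple doubling rule stays within $1+\varepsilon$ of the minimum number of calls at logarithmic latency.

The results concern calls and rounds only. We have not optimized memory or replay time, and we report no experiments. The hard instances contain long deterministic stretches, so trained models may permit better tradeoffs, particularly with a draft model. Corollary 6.2 also leaves open the overhead at exactly integer latencies $R\ge2$, where the exponent jumps.
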